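\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\gO}{\mathsf{O}}
\newcommand{\gH}{\mathsf{H}}
\newcommand{\gM}{\mathsf{M}}
\newcommand{\gL}{\mathsf{L}}

\title{Two Strikes: An Asymptotically Optimal Local Fine for Contagion Games with Reciprocal Contacts and an Isolation Option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the non-atomic contagion game of Zhang and Kapoor. Populations at the nodes of a network choose preventive policies, an SIR epidemic runs its course, and those who escape infection earn the payoff of their policy. Selfish choice can lose a factor exponential in the reproduction number $R_0$. We ask how much of this loss can be recovered by an administrator who does not know the network.

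We analyze a \emph{two-strikes rule}: a person's first exposure to the contagion is free, and each later exposure carries a fixed fine. Suppose that contacts are reciprocal and that everyone has the option to isolate. With a suitable fine, as the initial infected fraction tends to zero, the price of anarchy is at most $(1+\theta)^2$, where $-\theta\le0$ is a lower bound on the eigenvalues of the contact matrix. For a positive semidefinite matrix, which covers every model where people meet in shared venues, \emph{all Nash equilibria become socially optimal} in this limit, whatever $R_0$ and the payoffs are. The same holds if the fine is charged for being infected in both of two independent outbreaks.

For every $\theta$, no mechanism based on a person's own policy, payoff and exposure beats $(1+\theta)^2$. For positive semidefinite matrices, isolation can be replaced by any policy profile with reproduction number $r<1$, at the cost of a factor $1/(1-r)$. For $r>1$, every such mechanism has unbounded price of anarchy. Finally, for positive semidefinite matrices, computing an approximate equilibrium is PPAD-hard without the rule, and takes polynomial time when the rule is combined with sick pay.
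\end{abstract}

\section{Introduction}

In this paper we ask whether selfish behavior in an epidemic can be made efficient by an administrator who knows almost nothing about who meets whom. The setting is the contagion game of Zhang and Kapoor \cite{ZK}. Each member of a population picks a policy, such as going to work, wearing a mask or staying at home. These choices fix the transmission rates of a multi-group SIR process, and a player collects the payoff of her policy if she avoids infection.

Zhang and Kapoor identify two obstacles to leaving the choice to individuals. Equilibria are PPAD-hard to compute. Their bounds on the price of anarchy, of order $e^{R_0}/R_0$ for a single uniformly mixing population, are exponential, and this growth is real. The textbook remedy for inefficiency is to charge each player the harm she causes. In an epidemic that harm travels along whole chains of transmission, so the charge depends on the entire network and on everyone's payoffs. The policy that a player follows may not be observable either.

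We show that under natural conditions this information is not needed. It is enough to look at each person's own record, forgive the first exposure, and fine the later ones. The intuition is as follows. If people can isolate, the best a planner can do is to hold the reproduction number at about $1$. A person then uses up part of a common budget, in proportion to her chance of catching the contagion times her power to spread it. Near the threshold, reciprocity of contacts makes these two factors proportional. The right price is therefore the \emph{square} of her own risk, and this is what a fine on the second strike charges in expectation. We prove that the rule works, that no other local mechanism has a better worst-case guarantee, and that an ordinary fine on infection does not work.

The inefficiency of selfish protection on networks has been studied in several models \cite{ACY,AM,BM}. Bisin and Gottardi \cite{BG} show that Pigouvian taxes or markets for infection rights support efficient allocations in a production economy, also under moral hazard, and they consider uncertainty about its parameters. Optimal incentives for a specified mean-field epidemic are derived in \cite{ACDL,HMPW}. We are not aware of an earlier rule with a guarantee that holds over a class of unknown contact networks. Escalating fines appear, for different reasons, in the economics of repeat offenders \cite{PR}.

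Our question parallels marginal-cost pricing in selfish routing \cite{BMW,San} and the design of coordination mechanisms \cite{CKN}. We bound the price of anarchy through a variational inequality, as in \cite{Rou}. Two facts behind the intuition above are known. The sensitivity of a spectral radius is a product of left and right eigenvector entries, used as a measure of importance in \cite{ROH}. The reproduction number is a convex function of the susceptible population when the contact matrix is positive semidefinite \cite{Fri,DDZ}, and the case $\theta=0$ of Lemma~\ref{lm:key} is a form of this convexity. The lowest eigenvalue is also known to govern uniqueness and stability in linear network games \cite{BKD}.

\section{Models and Results: The Contagion Game with Fines}

\subsection{Models}

There are $m$ nodes, each with a population of unit size and a finite set of policies. A \emph{group} $a=(v,i)$ is a node together with one of its policies. A \emph{profile} $\phi\ge0$ gives the size of each group, and the sizes at each node sum to $1$. Given transmission rates $\beta_{aa'}\ge0$ and a removal rate $\gamma>0$, the epidemic follows
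\[
\dot S_a=-S_a\sum_{a'}\beta_{aa'}I_{a'},\qquad
\dot I_a=S_a\sum_{a'}\beta_{aa'}I_{a'}-\gamma I_a,
\]
from $S_a(0)=(1-\epsilon)\phi_a$ and $I_a(0)=\epsilon\phi_a$, where $0<\epsilon<1$. We call $B=\beta/\gamma$ the \emph{contact matrix}. This contains Models A and B of \cite{ZK}.

The \emph{exposure} of group $a$ is $x_a=\sum_{a'}\beta_{aa'}\int_0^\infty I_{a'}\,dt$. A member of the group receives a Poisson number of infectious contacts with mean $x_a$. She escapes infection with probability $s(x_a)$ and is infected with probability $g(x_a)$, where
\[
s(x)=(1-\epsilon)e^{-x},\qquad g(x)=1-s(x),\qquad \frac{x}{1+x}\le g(x)\le\epsilon+x .
\]
Integrating the equations gives $\gamma\int_0^\infty I_a\,dt=\phi_ag(x_a)$, and hence the usual final size relation \cite{MSW}
\begin{equation}\label{eq:final}
x=Bz,\qquad z_a=\phi_a\,g(x_a).
\end{equation}
For a vector $\psi\ge0$, the reproduction number $R(\psi)$ is the spectral radius of $B\diag(\psi)$. We write $R_0$ for its maximum over profiles. The next lemma is standard, and a proof is in the appendix.

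\begin{lemma}\label{lm:final}
For every $\phi\ge0$, equation \eqref{eq:final} has a unique solution $x=x(\phi)\ge0$, and it is smooth in $\phi$. The final sizes $S_a=\phi_as(x_a)$ satisfy $R(S)\le1-\epsilon$.
\end{lemma}

The policies are \emph{uniform} if $B_{(v,i),(u,j)}=A_{vu}\kappa_i\kappa_j$ for a matrix $A\ge0$ and numbers $1=\kappa_1>\dots>\kappa_n\ge0$. This is Model B2 of \cite{ZK}, with $\kappa_n=0$ allowed. In this case $R_0$ is the spectral radius of $A$. Our upper bounds allow arbitrary policies and use the following conditions.

\begin{itemize}
\item \textbf{Reciprocity.} The game is \emph{reciprocal} if $B$ is symmetric.

\item \textbf{Assortativity.} For $z\ge0$ let $|z|^2=\sum_v(\sum_iz_{v,i})^2$. For $\theta\ge0$, a reciprocal game is \emph{$\theta$-assortative} if
\begin{equation}\label{eq:theta}
(z-w)^TB(z-w)\ge-\theta\,(|z|^2+|w|^2)\qquad\text{for all }z,w\ge0 .
\end{equation}
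This holds if all eigenvalues of $B$ are at least $-\theta$. For uniform policies it holds if all eigenvalues of $A$ are at least $-\theta$.

The case $\theta=0$ means that $B$ is positive semidefinite. If group $a$ spends time $t_{a\ell}$ in venue $\ell$, where the transmission intensity is $c_\ell\ge0$, then $B_{aa'}=\sum_\ell c_\ell t_{a\ell}t_{a'\ell}$ is of this kind. So are Models A2 and B3 and the separable model of \cite{ZK}.

\item \textbf{Fallback.} The game has \emph{isolation} if every node has a group whose row and column of $B$ vanish. Its payoff may be zero. More generally, the game has a \emph{fallback of level $r$} in each of these cases:
\begin{enumerate}[label=(F\arabic*),nosep]
\item it has isolation, and $r=0$;
\item $\theta=0$, and some profile $\phi^0$ has $R(\phi^0)\le r$;
\item the policies are uniform, and $\kappa_n^2R_0\le r$.
\end{enumerate}
\end{itemize}

\noindent\textbf{Utilities and Price of Anarchy:}
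Group $a$ has a payoff $p_a\in[0,\pmax]$, and not all payoffs are zero. Without intervention its members have utility $U_a=p_as(x_a)$. This is the linear utility of \cite{ZK}; utilities $p_as(x_a)^d$ are treated at the end of Section~\ref{sec:poa}. The social welfare and its optimum are
\[
W(\phi)=\sum_a\phi_ap_as(x_a),\qquad \OPT=\max_\phi W(\phi).
\]
A profile is a \emph{$\delta$-equilibrium} if every group of positive size has utility within $\delta$ of the best at its node. It is a \emph{Nash equilibrium} if this holds with $\delta=0$. The price of anarchy of a game is the largest value of $\OPT/W(\phi)$ over its Nash equilibria.

\medskip
\noindent\textbf{Local Mechanisms:}
A \emph{local mechanism} uses transfers to replace the utility of group $a=(v,i)$ by $u_i(p_a,x_a)$, where each $u_i$ is continuous in the exposure. It is chosen before the network is known. Players are risk neutral. Any surplus or deficit is shared equally, so transfers do not enter the welfare. Equilibria exist by Lemma~\ref{lm:final} and Kakutani's theorem.

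A \emph{repeat exposure} is an infectious contact received by someone who has already been infected. The expected number of these for a person with exposure $x$ is
\[
G(x)=x-(1-\epsilon)(1-e^{-x})=\int_0^xg(y)\,dy .
\]
We study three forms of the two-strikes rule, each with a single parameter $L>0$.
\begin{enumerate}[label=(T\arabic*)]
\item Each repeat exposure is fined $L$, so $U_a=p_as(x_a)-LG(x_a)$.
\item The same fine is charged, and the infected receive their payoff as sick pay, so $U_a=p_a-LG(x_a)$.
\item Policies are held through two independent outbreaks, and a person infected in both is fined $L$. The utility per outbreak is $U_a=p_as(x_a)-\frac L2g(x_a)^2$.
\end{enumerate}
None of them needs to observe a player's node or policy. Rule (T3) needs only infection records.

\subsection*{Results and Techniques:}

\begin{itemize}
\item Our main result (\textbf{Theorem~\ref{thm:main}}) concerns reciprocal $\theta$-assortative games with isolation. With $L=\pmax/\epsilon$, every Nash equilibrium under any of the three rules satisfies
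\[
W\ \ge\ \frac{\OPT}{(1+\theta)^2}-16\sqrt\epsilon\,\pmax\,m .
\]
The bound does not involve $R_0$ or the number of policies. Under (T1) and (T2), a fallback of level $r<1/(1+\theta)$ is enough, and the first term is then multiplied by $1-r(1+\theta)$. The proof compares the fines collected in equilibrium with those that the \emph{survivors} of the social optimum would pay.

\item The fine need not be large. For $\theta=0$ with isolation, rule (T1) with $L=\pmax$ has price of anarchy below $2.5$ as $\epsilon\to0$ (\textbf{Proposition~\ref{pr:small}}).

\item For every $\theta$, no local mechanism beats $(1+\theta)^2$ as $\epsilon\to0$ (\textbf{Theorem~\ref{thm:lower}}). Every local mechanism has unbounded price of anarchy if reciprocity is dropped, or if only a fallback of level $r>1$ is assumed (\textbf{Theorem~\ref{thm:need}}). An efficient tax on exposure must be nearly proportional to $xg(x)$, which forces the number two (\textbf{Theorem~\ref{thm:rigid}}).

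\item For positive semidefinite $B$, approximate equilibria of the unregulated game are PPAD-hard to compute, even with isolation (\textbf{Theorem~\ref{thm:ppad}}). Under (T2) the same games have a concave potential, unique equilibrium exposures, and a polynomial-time algorithm (\textbf{Theorem~\ref{thm:algo}}).
\end{itemize}
As in \cite{ZK}, the epidemic is deterministic and policies are chosen once. We do not determine the best guarantee for fallback levels $0<r\le1$.

\section{Hardness and Inefficiency without Fines}

We first check that our conditions do not remove either obstacle by themselves.

For inefficiency, take one node with uniform policies $\kappa=(1,0)$, payoffs $(1,0)$ and $A=R_0\ge1$. In equilibrium everyone follows policy $1$, so $x=R_0g(x)$ and $x\ge R_0-1$. If only a fraction $1/R_0$ follows it, the exposure is at most $1$. The price of anarchy is thus at least $e^{R_0-2}/R_0$.

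For hardness, the reduction in \cite{ZK} uses an asymmetric matrix. We obtain one-way influence from symmetric contacts by linking groups whose infection levels are very different.

\begin{theorem}\label{thm:ppad}
There are constants $\epsilon_0,\delta_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0]$, computing a $\delta_0$-equilibrium of the unregulated game is PPAD-hard. This holds for games with positive semidefinite $B$, isolation, and payoffs in $[0,1]$.
\end{theorem}

\begin{proof}
We reduce from a variant of the threshold games of \cite{PP}. We are given a directed graph without loops, with in- and out-degrees at most $2$, and thresholds $t_v\in\{\frac14,\frac12,\frac34\}$. We must find values $y_v\in[0,1]$ such that
\begin{equation}\label{eq:threshold}
\sum_{u\to v}y_u\le t_v-\tfrac14\ \Rightarrow\ y_v=1,\qquad
\sum_{u\to v}y_u\ge t_v+\tfrac14\ \Rightarrow\ y_v=0 .
\end{equation}
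To see that this is PPAD-hard, recall that \textsc{Pure-Circuit} with NOT, NOR and PURIFY gates is PPAD-hard when each variable is the input of exactly one gate \cite[Corollary 2.3]{DFHM}. Read values in $(0,1)$ as undetermined. A vertex with threshold $\frac12$ is a NOT or NOR gate. A PURIFY gate must copy a Boolean input to both of its outputs, and must always have at least one Boolean output. It is simulated by two vertices with thresholds $\frac14$ and $\frac34$, each followed by a NOT gate.

Let $\eta$ be a small rational constant, $\epsilon_0=\eta^4$ and $c=1-1/e$. Constants in $O(\cdot)$ are absolute. For each vertex $v$ we create three nodes, with payoffs rounded to within $\eta^5$:
\begin{itemize}[nosep]
\item a node with a group $\gO_v$ of payoff $1$, and isolation with payoff $0$;
\item a node with a group $\gM_v$ of payoff $1$, and isolation with payoff $\exp(-\eta^2-ct_v\eta^4)$;
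\item a node with a group $\gH_v$ of payoff $1$, a group $\gL_v$ of payoff $\exp(-1+\eta^4/2)$, and isolation with payoff $0$.
\end{itemize}
Identify groups with unit vectors, write $w^{\otimes2}=ww^T$, and set
\[
B=\sum_v(\eta^{-3}\gO_v+\eta^3\gH_v+\eta^5\gM_v)^{\otimes2}
+\eta^3\sum_{u\to v}(\eta\gH_u+\gM_v)^{\otimes2}
+\eta\sum_v(\eta\gM_v+\gL_v)^{\otimes2}.
\]
This matrix is non-negative and positive semidefinite.

All exposures are at most $\eta^{-6}+2$, so the best utility at each node is at least $u_0=\frac12\exp(-\eta^{-6}-2)$. Put $\delta_0=\eta^5u_0$ and take a $\delta_0$-equilibrium. Groups of payoff $0$ are empty, and each non-empty group has log-utility within $O(\eta^5)$ of the best at its node. Let $y_v$ and $y'_v$ be the sizes of $\gH_v$ and $\gM_v$.

The group $\gO_v$ has size $1$. From $x_{\gO_v}\ge\eta^{-6}g(x_{\gO_v})$ we get $1+x_{\gO_v}\ge\eta^{-6}$, and so $z_{\gO_v}\ge1-\eta^6$. Next, $x_{\gM_v}=O(\eta^2)$, so $z_{\gM_v}=O(\eta^2)$. From $x_{\gL_v}=\eta^2z_{\gM_v}+\eta z_{\gL_v}$ and $z_{\gL_v}\le\epsilon+x_{\gL_v}$ we get $z_{\gL_v}=O(\eta^4)$. Substituting in \eqref{eq:final} gives, in turn,
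\[
x_{\gH_v}=1+O(\eta^5),\qquad
x_{\gM_v}=\eta^2+c\eta^4\sum_{u\to v}y_u+O(\eta^5),\qquad
x_{\gL_v}=\eta^4y'_v+O(\eta^5).
\]
So the log-utility of $\gM_v$ exceeds that of isolation by $c\eta^4(t_v-\sum_{u\to v}y_u)+O(\eta^5)$. The log-utility of $\gH_v$ exceeds that of $\gL_v$ by $\eta^4(y'_v-\frac12)+O(\eta^5)$. For small $\eta$, the first premise in \eqref{eq:threshold} forces $y'_v=1$ and then $y_v=1$. The second forces $y'_v=0$ and then $y_v=0$.
\end{proof}

\section{The Two-Strikes Rule}

\noindent\textbf{Preliminaries:}
In this section the game is reciprocal and $\theta$-assortative. The function $g$ is concave with $g(0)=\epsilon$, so $2G(x)\ge x(g(x)+\epsilon)$. Together with $g(x)\le\epsilon+x$, this gives
\begin{equation}\label{eq:G}
G(x)\le\epsilon x+\tfrac12x^2,\qquad xg(x)\le2G(x),\qquad g(x)^2\le2G(x)+\epsilon^2 .
\end{equation}
For $z\ge0$ let $q(z)=z^TBz+\theta|z|^2$. The next lemma says that a population with a small reproduction number has a small total squared exposure to \emph{any} epidemic.

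\begin{lemma}\label{lm:key}
\begin{enumerate}[label=(\roman*),nosep]
\item If $\psi\ge0$ has mass at most $1$ at every node, then for all $z\ge0$,
\[
\sum_a\psi_a(Bz)_a^2\le(R(\psi)+\theta)\,q(z).
\]
\item If the game has a fallback of level $r$, then there is a profile $\phi^0$ with $\sum_a\phi^0_a(Bz)_a^2\le r\,q(z)$ for all $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying \eqref{eq:theta} to $\sqrt t\,z$ and $w/\sqrt t$ gives $2z^TBw\le t\,q(z)+q(w)/t$ for all $t>0$. Hence $(z^TBw)^2\le q(z)q(w)$ for all $z,w\ge0$.

Take $w_a=\psi_a(Bz)_a$, so that $Y=z^TBw$ is the sum to be bounded. The symmetric matrix $\diag(\psi)^{1/2}B\diag(\psi)^{1/2}$ has spectral radius $R(\psi)$, so $w^TBw\le R(\psi)Y$. The Cauchy--Schwarz inequality at each node gives $|w|^2\le Y$. Thus $Y^2\le q(z)(R(\psi)+\theta)Y$.

(ii) In case (F1) let everyone isolate. Case (F2) follows from (i). In case (F3) let everyone follow policy $n$, and put $y_v=\sum_i\kappa_iz_{v,i}$. The sum equals $\kappa_n^2\|Ay\|^2$. The matrix $(R_0I-A)(A+\theta I)$ is positive semidefinite, because \eqref{eq:theta} applied to policy $1$ shows that $A+\theta I$ is. Since $y^TAy\ge0$,
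\[
\|Ay\|^2\le R_0\,(y^TAy+\theta\|y\|^2)-\theta\,y^TAy\le R_0\,q(z).\qedhere
\]
\end{proof}

\subsection{Price of Anarchy}\label{sec:poa}

Suppose the game has a fallback of level $r<1/(1+\theta)$, and define
\begin{equation}\label{eq:params}
\mu=1-r(1+\theta),\qquad Z=\frac{\mu\,\OPT}{(1+\theta)^2},\qquad
\tau_1=\sqrt{\frac{\pmax}{\mu L}},\qquad \tau_2=\epsilon\sqrt{\frac{Lm}{\mu Z}} .
\end{equation}
Here $Z$ is the welfare we aim for. The errors $\tau_1$ and $\tau_2$ come from a fine that is too small and too large, respectively.

Let $S^*$ be the vector of final sizes at a social optimum. It has mass at most $1$ at every node, it satisfies $\sum_aS^*_ap_a=\OPT$, and $R(S^*)\le1$ by Lemma~\ref{lm:final}. We use nothing else about it.

For a profile $\phi$, with $x$ and $z$ as in \eqref{eq:final}, put
\[
E=\sum_a\phi_aG(x_a),\qquad \zeta=\epsilon\sqrt m,\qquad \sigma=\sqrt{2E+\zeta^2}.
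\]
By \eqref{eq:G} and the Cauchy--Schwarz inequality at each node,
\begin{equation}\label{eq:sigma}
z^TBz=\sum_a\phi_ax_ag(x_a)\le2E,\qquad |z|^2\le\sum_a\phi_ag(x_a)^2\le\sigma^2 .
\end{equation}
The following lemma serves all three rules.

\begin{lemma}\label{lm:smooth}
Let $\tau_1+\tau_2\le\frac18$. Suppose that a profile $\phi$, with exposures $x$, and a number $V\ge0$ satisfy
\begin{equation}\label{eq:VI}
V-LE\ \ge\ \sum_a\psi_a\big(p_as(x_a)-LG(x_a)\big)\qquad\text{for every profile }\psi .
\end{equation}
Then $\sigma\le(\sqrt{2V}+3\tau_2\sqrt Z)/\sqrt{\mu L}$ and $V\ge(1-4\tau_1-3\tau_2)Z$.
\end{lemma}

\begin{proof}
By \eqref{eq:sigma} we have $q(z)\le(1+\theta)\sigma^2$. Lemma~\ref{lm:key} then gives
\begin{equation}\label{eq:moments}
\sum_aS^*_ax_a^2\le(1+\theta)^2\sigma^2,\qquad \sum_a\phi^0_ax_a^2\le(1-\mu)\sigma^2 .
\end{equation}
Let $\psi$ be a profile with $\sum_a\psi_ax_a^2\le c\sigma^2$, where $c\le1$. By \eqref{eq:G} and Cauchy--Schwarz, $\sum_a\psi_aG(x_a)\le\frac c2\sigma^2+\zeta\sigma$. Since $\zeta\le\sigma$, we also have $E\ge\frac12\sigma^2-\frac12\zeta\sigma$. So \eqref{eq:VI} implies
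\begin{equation}\label{eq:dev}
V\ \ge\ \sum_a\psi_ap_as(x_a)+\tfrac L2\big((1-c)\sigma^2-3\zeta\sigma\big).
\end{equation}

First take $\psi=\phi^0$ and $c=1-\mu$. Then $\mu\sigma^2-3\zeta\sigma\le2V/L$, so $\sigma\le3\zeta/\mu+\sqrt{2V/(\mu L)}$. As $\zeta=\tau_2\sqrt{\mu Z/L}$, this is the first claim.

Now let $\lambda=\mu/(1+\theta)^2$. Form a profile $\psi$ by taking $\lambda S^*$ and distributing the remaining mass at each node according to $\phi^0$. Then $\lambda S^*\le\psi\le\lambda S^*+\phi^0$, so by \eqref{eq:moments} we may take $c=1$. Using $g(x)\le x+\epsilon$ and Cauchy--Schwarz,
\[
\sum_a\psi_ap_as(x_a)\ \ge\ Z-\lambda\sum_aS^*_ap_a(x_a+\epsilon)\ \ge\ Z-\sqrt{\pmax Z}\,(\sigma+\zeta).
\]
Thus \eqref{eq:dev} gives $V\ge Z-2\sigma\sqrt{\pmax Z}-\frac32L\zeta\sigma$. If $V\ge Z$ the second claim is trivial. Otherwise the first claim gives $\sigma\le2\sqrt{Z/(\mu L)}$, and so $V\ge Z-4\tau_1Z-3\tau_2Z$.
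\end{proof}

\begin{theorem}\label{thm:main}
Let a game be reciprocal and $\theta$-assortative, with a fallback of level $r<1/(1+\theta)$. In the notation \eqref{eq:params}, every Nash equilibrium under (T1) or (T2) has welfare
\[
W\ge\big(1-8(\tau_1+\tau_2)\big)Z .
\]
In particular, the fine $L=\pmax/\epsilon$ gives
\[
W\ \ge\ \frac{1-r(1+\theta)}{(1+\theta)^2}\,\OPT-16\sqrt\epsilon\,\pmax\,m .
\]
If the game has isolation, both bounds also hold under (T3), with $r=0$.
\end{theorem}

\begin{proof}
For the first bound we may assume $\tau_1+\tau_2\le\frac18$. At a Nash equilibrium $\phi$ we have $\sum_a\phi_aU_a\ge\sum_a\psi_aU_a$ for every profile $\psi$, where the utilities are evaluated at $\phi$.

\emph{Rule (T1).} This inequality is \eqref{eq:VI} with $V=W$, and Lemma~\ref{lm:smooth} applies.

\emph{Rule (T2).} Since $s\le1$, inequality \eqref{eq:VI} holds with $V=\sum_a\phi_ap_a$. So $V\ge(1-4\tau_1-3\tau_2)Z\ge Z/2$. By \eqref{eq:sigma} and the bound on $\sigma$,
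\[
V-W=\sum_a\phi_ap_ag(x_a)\le\sigma\sqrt{\pmax V}\le\sqrt2\,(1+3\tau_2)\,\tau_1V\le2\tau_1V .
\]
Hence $W\ge(1-6\tau_1-3\tau_2)Z$.

\emph{Rule (T3).} Subtracting a constant, we may take the expected fine to be $t(x)=\frac L2(g(x)^2-\epsilon^2)$. Since $g'=s$, we have $t(x)=L\int_0^xg(y)s(y)\,dy$, so
\[
Ls(x)G(x)\le t(x)\le LG(x).
\]
Isolation has non-negative utility. Therefore every non-empty group has $t(x_a)\le p_as(x_a)\le\pmax$. This gives $g(x_a)\le\epsilon+\sqrt2\,\tau_1\le2\tau_1$, because $Z\le\pmax m$ implies $\epsilon\le\tau_1\tau_2$. So $T=\sum_a\phi_at(x_a)$ satisfies $(1-2\tau_1)LE\le T\le W$.

Put $V=W/(1-2\tau_1)$. Then $V-LE\ge(W-T)/(1-2\tau_1)\ge W-T$. The equilibrium inequality and $t\le LG$ now give \eqref{eq:VI}. Again $W\ge(1-6\tau_1-3\tau_2)Z$.

Finally, $Z\le\mu\,\pmax m$. For $L=\pmax/\epsilon$, both $\tau_1Z$ and $\tau_2Z$ are therefore at most $\sqrt\epsilon\,\pmax m$. This gives the second bound.
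\end{proof}

The fine does not have to be tuned. When $\mu$ and $Z/(\pmax m)$ are bounded below, both errors are small throughout the range $1\ll L/\pmax\ll\epsilon^{-2}$. A moderate fine already removes the dependence on $R_0$.

\begin{proposition}\label{pr:small}
Let $B$ be positive semidefinite and let the game have isolation. Let $y>0$ solve $y^2e^y=2\pmax/L$. Every Nash equilibrium under (T1) satisfies
\[
W\ge(1-\epsilon)e^{-y}\,\OPT-\epsilon\sqrt{2mL\cdot\OPT}.
\]
For $L=\pmax$ we have $e^y<2.5$.
\end{proposition}

\begin{proof}
Let $N_v\ge0$ be the equilibrium utility at node $v$. Then $W=\sum_vN_v+LE$, and $\sum_vN_v\ge\sum_aS_a^*\max(U_a,0)$. By Lemma~\ref{lm:key} and \eqref{eq:sigma}, $\sum_aS^*_ax_a^2\le2E\le2W/L$. With \eqref{eq:G} this gives
\[
W\ge\sum_aS^*_a\Big(\max(U_a,0)+\tfrac L2x_a^2\Big)\ge\sum_aS_a^*\max\Big(p_as(x_a),\tfrac L2x_a^2\Big)-L\epsilon\sum_aS^*_ax_a .
\]
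The last maximum is at least $(1-\epsilon)e^{-y}p_a$: use its first term if $x_a\le y$ and its second otherwise. The last sum is at most $\sqrt{2mW/L}$ by Cauchy--Schwarz.
\end{proof}

\paragraph{Concave utilities:}
Suppose $p_as(x_a)$ is replaced by $p_as(x_a)^d$ in the utilities and the welfare, where $0<d\le1$. Put $c=\min(1,2d)$. Theorem~\ref{thm:main} then holds with $c\,\OPT$ in place of $\OPT$, so it is unchanged for $d\ge\frac12$.

To see this, take $S^*_a=c\,\phi^*_as(x^*_a)^d$ for an optimal profile $\phi^*$ with exposures $x^*$. We have $c\,x\,s(x)^d\le cxe^{-cx/2}\le1-e^{-cx}\le g(x)$. So $B\diag(S^*)x^*\le x^*$, and $R(S^*)\le1$ as in the proof of Lemma~\ref{lm:final}. The rest of the argument needs only $s\le s^d\le1$.

\subsection{Computing the Nash Equilibrium}

Under (T2) the game has a potential. With $x=x(\phi)$, define
\[
\Phi(\phi)=\sum_a\phi_a\Big(p_a-LG(x_a)+\tfrac L2x_ag(x_a)\Big).
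\]
Let $D=\diag(g(x_a))$, $\Sigma=\diag(\phi_as(x_a))$ and $M=(I-B\Sigma)^{-1}B$.

\begin{lemma}\label{lm:potential}
In a reciprocal game, $\partial\Phi/\partial\phi_a=p_a-LG(x_a)$, the Jacobian of $x(\phi)$ is $MD$, and the Hessian of $\Phi$ is $-L\,DMD$. If $B$ is positive semidefinite, then $0\preceq M\preceq B/\epsilon$.
\end{lemma}

\begin{proof}
The last terms of $\Phi$ sum to $\frac L2z^TBz$, whose differential is $Lz^TB\,dz=Lz^Tdx$ by symmetry. The differential of $-L\sum_a\phi_aG(x_a)$ is $-L\sum_aG(x_a)\,d\phi_a-Lz^Tdx$. The terms in $dx$ cancel, which gives the gradient.

Differentiating \eqref{eq:final} gives $dx=B(D\,d\phi+\Sigma\,dx)$, so $dx=MD\,d\phi$. The Hessian follows from $G'=g$. If $B\succeq0$, then $M=B^{1/2}(I-B^{1/2}\Sigma B^{1/2})^{-1}B^{1/2}$. By Lemma~\ref{lm:final}, the eigenvalues of $B^{1/2}\Sigma B^{1/2}$ lie in $[0,1-\epsilon]$.
\end{proof}

We use the ellipsoid method in the following form \cite[Chapter 4]{GLS}. Consider a concave function on a rational box or a product of simplices, with a known Lipschitz constant of polynomial bit length. If it can be evaluated to $k$ bits in time polynomial in $k$ and the input size, then it can be maximized to within $2^{-k}$ in such time. The next lemma extends the convex program of \cite{ZK} beyond rank one, and is proved in the appendix.

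\begin{lemma}\label{lm:oracle}
For rational $\epsilon$, a rational positive semidefinite $B$ and a rational profile $\phi$, the vector $x(\phi)$ can be computed to $k$ bits in time polynomial in $k$ and the input size.
\end{lemma}

\begin{theorem}\label{thm:algo}
Let $B$ be positive semidefinite. Under (T2), the Nash equilibria are the maximizers of the concave function $\Phi$, and they all have the same exposures. For rational data, a $\delta$-equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:potential}, $\Phi$ is concave, and its first-order optimality conditions are the equilibrium conditions. On a segment of maximizers with direction $w$, the function $\Phi$ is constant. So $w^TDMDw=0$ along the segment. Hence $MDw=0$, and $x$ is constant on it.

Let $N$ be the number of groups, $K$ the sum of the entries of $B$, and $H=1+LK/\epsilon$. The entries of the Hessian are at most $H$ in absolute value. Put $h=\delta/(32HN)$. By Lemma~\ref{lm:oracle} and the ellipsoid method, we can find a profile $\phi$ with $\Phi(\phi)\ge\max\Phi-h\delta/8$.

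Call the gap between a group's utility and the best at its node its \emph{regret}. A group with regret above $\delta/4$ has size less than $h$. Otherwise, moving mass $h$ from it to a best group would raise $\Phi$ by at least $h\delta/4-2Hh^2>h\delta/8$.

Compute all utilities to within $\delta/16$. Empty every group whose computed regret exceeds $\delta/2$ into the computed best group at its node. This moves $\phi$ by at most $2Nh$ in $\ell_1$ norm, so each utility changes by at most $\delta/16$. Every non-empty group now has regret at most $\delta/2+\delta/8+\delta/8<\delta$.
\end{proof}

\section{Limits of Local Mechanisms}

In this section all games have uniform policies. In Theorems~\ref{thm:lower} and~\ref{thm:need} the parameters are fixed first, so the mechanism may depend on them.

\subsection{Optimality of the Bound}

For $b\ge0$, let $x_b$ solve $x=bg(x)$ and let $s_b=s(x_b)$. By Lemma~\ref{lm:final}, $x_b$ is continuous in $b$.

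\begin{lemma}\label{lm:scalar}
We have $b^2s_b\le1$ for all $b$, and $s_1\ge1-\sqrt{2\epsilon}$.
\end{lemma}

\begin{proof}
For $b>0$ and $x=x_b$, we have $b\sqrt{s_b}\le xe^{-x/2}/(1-e^{-x})\le1$. For $x=x_1$, we have $s_1=1-x$ and $1-\epsilon=(1-x)e^x\le1-x^2/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\theta\ge0$, $\Lambda=(1+\theta)^2$ and $\epsilon<\frac19$. For every local mechanism there is a reciprocal $\theta$-assortative game with isolation and payoffs in $\{0,1\}$, and a Nash equilibrium with welfare $W$, such that
\[
\OPT\ge(1-3\sqrt\epsilon)\,\Lambda W\qquad\text{and}\qquad \OPT\ge(1-3\sqrt\epsilon)\,\frac m{2\Lambda}.
\]
\end{theorem}

\begin{proof}
Every node has $\kappa=(1,0)$ and payoffs $(1,0)$. We call policy $1$ \emph{active}. Let $f(b)=u_1(1,x_b)-u_2(0,0)$, a continuous function.

\textbf{Case 1: $f(0)\le0$.} Take one node with $A=0$. Universal isolation is an equilibrium with $W=0$, while $\OPT=1-\epsilon$.

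\textbf{Case 2: $f(\Lambda)\ge0$.} Take one node with $A=\Lambda$. Universal activity is an equilibrium with $W=s_\Lambda\le\Lambda^{-2}$. Making a fraction $1/\Lambda$ active gives $\OPT\ge s_1/\Lambda$.

\textbf{Case 3:} Otherwise $f(b)=0$ for some $0<b<\Lambda$. Let $k^*=(b+\theta)(1+\theta)/b^2$. Choose positive integers $m_1,m_2$ such that $k=m_2/m_1$ lies in $[(1-\sqrt\epsilon)k^*,k^*]$. Take $m_1$ inner nodes and $m_2$ outer nodes. Set $A_{vu}=1/m_2$ if both nodes are outer, and $A_{vu}=b/m_1$ otherwise. The non-zero eigenvalues of $A$ are those of
\[
\begin{pmatrix}b&b\sqrt k\\ b\sqrt k&1\end{pmatrix}.
\]
They are at least $-\theta$, because $b^2k\le(b+\theta)(1+\theta)$.

Let the inner nodes be active and the outer nodes isolate. The active policy then has exposure $x_b$ at every node, so everyone is indifferent. This is an equilibrium with $W=m_1s_b$. Exchanging the roles gives $\OPT\ge m_2s_1$. Hence
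\[
\OPT/W\ge(1-3\sqrt\epsilon)\,k^*/s_b .
\]
If $b\ge1$, then $k^*/s_b\ge(b+\theta)(1+\theta)\ge\Lambda$ by Lemma~\ref{lm:scalar}. If $b<1$, then already $k^*\ge\Lambda$. Finally, $k^*\ge1/b>1/\Lambda$, so $m_2/m\ge(1-\sqrt\epsilon)/(2\Lambda)$. This gives the second inequality.
\end{proof}

The second inequality makes the additive error in Theorem~\ref{thm:main} negligible on these games. Consider the reciprocal $\theta$-assortative games with isolation, payoffs in $[0,1]$ and $\OPT\ge m/(4\Lambda)$. As $\epsilon\to0$, the best worst-case price of anarchy of a local mechanism on this class tends to exactly $(1+\theta)^2$. The two-strikes rule attains this value without knowing $\theta$.

\subsection{Necessity of Reciprocity and of a Fallback}

\begin{theorem}\label{thm:need}
Let $\epsilon<\frac19$.
\begin{enumerate}[label=(\roman*)]
\item For every integer $k\ge1$ and every local mechanism, there is a game with isolation whose price of anarchy is at least $(1-3\sqrt\epsilon)k$. Its matrix $A$ has non-negative eigenvalues but need not be symmetric.
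\item Let $r>1$ and $\bar R\ge4r$. For every local mechanism there is a one-node game with $\theta=0$, $R_0\le\bar R$ and a fallback of level $r$, whose price of anarchy is at least
\[
\tfrac1{30}\exp\Big(\tfrac14(r-1)\sqrt{\bar R/r}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Follow the previous proof with $\Lambda=k$. Cases 1 and 2 are unchanged. In Case 3, take a node $v_0$ and $k$ other nodes. Set $A_{vv_0}=b$ for all $v$, and let the other entries be zero. It is an equilibrium for $v_0$ alone to be active, and its welfare is $s_b\le1-\epsilon$. If instead $v_0$ alone isolates, the welfare is $k(1-\epsilon)$.

(ii) Let $\kappa=\sqrt{r/\bar R}\le\frac12$. Consider one node with policies $(1,\kappa)$, payoffs $(1,0)$ and $A\le\bar R$. Take an equilibrium for $A=\bar R$, with exposures $(x,\kappa x)$. If nobody follows policy $1$, the welfare is zero and we are done. Otherwise $u_1(1,x)\ge u_2(0,\kappa x)$.

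By \eqref{eq:final}, $\bar R\kappa\,g(\kappa x)\le x\le\bar Rg(x)$. The left inequality gives $\kappa x\ge rg(\kappa x)$, and so $x\ge(r-1)/\kappa$.

Now let $A=x/g(x)$, which is at most $\min(\bar R,1+x)$. If everyone follows policy $1$, the exposures are again $(x,\kappa x)$. This is therefore an equilibrium, with welfare $s(x)$. If a fraction $1/(1+x)$ follows policy $1$, its exposure is at most $A(\frac1{1+x}+\kappa)\le2+x/2$. So the price of anarchy is at least $e^{x/2-2}/(1+x)\ge e^{x/4}/30$.
\end{proof}

For positive semidefinite matrices and $\epsilon\to0$, there is thus a threshold at $r=1$. Below it, the two-strikes rule achieves $1/(1-r)$ for all $R_0$. Above it, no local mechanism achieves any polynomial in $R_0$.

\subsection{Necessity of Two Strikes}

Consider any tax on exposure, that is, utilities $p_as(x_a)-t(x_a)$ with $t(0)=0$.

\begin{theorem}\label{thm:rigid}
Let $x>x'>0$ satisfy $t(x)>0$ and $t(x')>0$. There is a one-node game with uniform policies, isolation, payoffs $t(x)/s(x)$, $t(x')/s(x')$ and $0$, and $R_0=x^2/(x'g(x'))$, that has two Nash equilibria whose welfares are in the ratio
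\[
\frac{t(x)}{x\,g(x)}\ :\ \frac{t(x')}{x'g(x')} .
\]
\end{theorem}

\begin{proof}
Take $\kappa=(1,x'/x,0)$ and $A=x^2/(x'g(x'))$, and let $f=x'g(x')/(xg(x))<1$. Substituting in \eqref{eq:final} shows that the profiles $(f,0,1-f)$ and $(0,1,0)$ both have exposures $(x,x',0)$. All utilities are then zero, so both profiles are equilibria. Their welfares are $f\,t(x)$ and $t(x')$.
\end{proof}

So if a tax has price of anarchy at most $C$ on these games, then $t(x)/(xg(x))$ varies by a factor of at most $C$ over the exposures involved. For $\epsilon\ll x\ll1$ we have $xg(x)\approx x^2$, so the tax must be quadratic there.

For example, a fine $L$ on becoming infected is the tax $t(x)=L(g(x)-\epsilon)$. Fix $\bar R>1$, choose $x$ with $t(x)=\pmax s(x)$, and put $x'=x/\sqrt{\bar R}$. Let $\epsilon\to0$ and then $L\to\infty$. Then $R_0\to\bar R$, and the ratio of the two welfares tends to $\sqrt{\bar R}$. The same computation for $t(x)=Lx^k$ with $k>0$ gives $\bar R^{|k-2|/2}$, which is bounded in $\bar R$ only for $k=2$.

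\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:final}]
Let $F(y)_a=\sum_{a'}B_{aa'}\phi_{a'}g(y_{a'})$. The map $F$ is continuous, non-negative and bounded on $y\ge0$. By Brouwer's theorem it has a fixed point $x\ge0$.

Take any such fixed point, and let $J=B\diag(\phi_as(x_a))$ be the Jacobian of $F$ there. For $y\ge0$ we have $y\,s(y)\le(1-\epsilon)(1-e^{-y})\le(1-\epsilon)g(y)$. Hence $Jx\le(1-\epsilon)x$. If $x_a=0$, then row $a$ of $J$ vanishes, because $g\ge\epsilon>0$. So the non-zero eigenvalues of $J$ are those of its principal submatrix on $\{a:x_a>0\}$. The Collatz--Wielandt bound on that submatrix shows that the spectral radius of $J$ is at most $1-\epsilon$. In particular, $(I-J)^{-1}=\sum_{j\ge0}J^j$ is non-negative.

Each coordinate of $F$ is concave, so $F(y)\le x+J(y-x)$. It follows that
\begin{equation}\label{eq:error}
y-x\le(I-J)^{-1}\big(y-F(y)\big)\qquad\text{for all }y\ge0 .
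\end{equation}
Any other fixed point $y\ge0$ thus satisfies $y\le x$. Exchanging their roles gives $y=x$.

Since $I-J$ is invertible, the implicit function theorem gives a smooth branch of solutions near $\phi$. Along it $g$ stays positive, so the branch is non-negative wherever the group sizes are. There it coincides with the unique solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:oracle}]
Keep $F$, $x$ and $J=B\Sigma$ from the previous proof. Let $N$ be the number of groups and $K$ the sum of the entries of $B$, so that $x\in[0,K]^N$. By Lemma~\ref{lm:potential}, the matrix $(I-J)^{-1}=I+M\Sigma$ has spectral norm at most $1+K/\epsilon$. Its $\ell_1$ operator norm is therefore at most $C=N(1+K/\epsilon)$.

Write $y^+$ for the positive part of a vector. On $[0,K]^N$ define the concave function
\[
f(y)=\sum_ay_a-2C\,\big\|(y-F(y))^+\big\|_1 .
\]
By \eqref{eq:error}, $\|(y-x)^+\|_1\le C\|(y-F(y))^+\|_1$. Consequently
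\[
f(y)\le\sum_ay_a-2\|(y-x)^+\|_1=f(x)-\|y-x\|_1 .
\]
So a point that maximizes $f$ to within $2^{-k}$ is within $2^{-k}$ of $x$. The function $f$ is explicit and has a Lipschitz constant of polynomial bit length, so the ellipsoid method finds such a point in polynomial time.
\end{proof}

\end{document}
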